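# The Approximation Threshold of Closed-Loop Expectile Multi-Step Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectile $n$-step Q-learning (ENQ) regresses action values on an upper expectile of multi-step targets. For a fixed behavior policy, its operator is a $\gamma^n$-contraction. We determine how much of this guarantee survives when the behavior policy must be nearly greedy for the values that its own data produce. Consider tabular MDPs and stationary Markov policies, scale values to $[0,1]$, and let $\Lambda=\frac{2\tau-1}{2(1-\tau)\sqrt{1-\gamma^n}}$. A policy that plays only $\min\{1,\Lambda\}$-greedy actions can be found in polynomial time. We prove that improving this accuracy by a sufficiently large absolute constant factor is PPAD-complete for all fixed rational parameters with $\frac12<\tau<1$, $n\ge2$ and $\gamma^n\ge\frac12$. For $n\ge3$ we also obtain the sharp long-horizon limit: for every such $\tau$ and every $\eta\in(0,1)$, accuracy $1-\eta$ is PPAD-complete once $\gamma$ is close enough to $1$, although every policy has accuracy $1$. Both lower bounds use at most two actions per state and allow a small constant exploration rate. The proofs rest on a Markov chain whose ENQ value reveals the number of steps left before the next bootstrap.

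## 1 Introduction

Multi-step temporal-difference (TD) targets move reward information quickly, but they charge a decision for the mistakes that the logging policy made afterwards. Ghanem and Ghogho (2026) reduce this effect with ENQ, which fits the $\tau$-expectile of the $n$-step target for some $\tau>\frac12$. Their first theorem shows that the resulting operator is a $\gamma^n$-contraction under arbitrary dynamics. Its fixed point is therefore unique and easy to approximate.

That theorem holds the behavior policy fixed. ENQ is also trained online, where the critic determines the policy and the policy generates the critic's next targets. If this loop settles and old data lose their weight, the final policy is nearly greedy for the fixed point of its own operator. For ordinary $n$-step TD, any optimal policy has this property. For one-step expectile learning, the operator does not depend on the behavior policy at all. Neither ingredient of ENQ causes difficulty alone.

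Our question is: *how accurately can an efficient algorithm close the loop when the two ingredients are combined?* We answer it up to an absolute constant, and exactly in the long-horizon limit for $n\ge3$. Values are scaled to $[0,1]$, and $\Lambda$ is as in the abstract.

This paper makes three contributions.

- **Matching bounds.** Accuracy $\min\{1,\Lambda\}$ is attainable in polynomial time (Theorem 1). For $\frac12<\tau<1$, $n\ge2$ and $\gamma^n\ge\frac12$, accuracy $c\min\{1,\Lambda\}$ is PPAD-complete, where $c>0$ is an absolute constant (Theorem 2). This range includes the setting $\tau=0.8$, $n=4$, $\gamma=0.99$ of Ghanem and Ghogho.
- **A sharp long-horizon limit.** For $n\ge3$, $\tau$ bounded away from $1$ and $\Lambda$ sufficiently large, accuracy $1-\eta$ is PPAD-complete (Theorem 3). It is then hard even to avoid playing an action that the critic rates as almost worthless when it rates another as almost perfect.
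- **A mechanism.** We construct an action-free *phase filter*, which turns the position of the bootstrap boundary into a difference in value (Lemma 2). Under the conditions of Theorem 3, it also gives an MDP with one decision state in which greedy improvement oscillates across almost the whole value range (Proposition 1).

## 2 Related Work

**Asymmetric value learning.** Expectiles are due to Newey and Powell (1987). Mihatsch and Neuneier (2002) weight one-step TD errors asymmetrically, and Kostrikov et al. (2022) use an expectile to approximate a maximum over logged actions. The closest works are Ghanem and Ghogho (2026) and Panahi et al. (2026). Both prove that an $n$-step expectile operator contracts for a fixed policy. Panahi et al. also prove convergence of policy iteration under an additional condition on the greedification step, with an optimal limit under deterministic dynamics. They further show that values at horizon $n$ dominate values at multiples of $n$, because nesting upper expectiles raises them. Our filter amplifies a strict instance of this effect. Neither paper gives a complexity lower bound.

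**Time inconsistency.** A policy that is greedy for its own ENQ values is an intrapersonal equilibrium in the spirit of Strotz (1955). Bayraktar et al. (2023) study randomized equilibria of time-inconsistent MDPs. Gan et al. (2023) prove hardness for subgame-perfect equilibria under time-varying discounting. In our setting discounting is geometric, and the inconsistency comes from the regression loss.

**Hardness of stationary equilibria.** Approximate stationary equilibria of turn-based stochastic games are PPAD-hard (Daskalakis et al. 2023; Jin et al. 2023). Hansen and Nie (2025) obtain an explicit constant of about $6\times10^{-4}$ for two players, and Farina et al. (2026) treat games with a single controller. These results use several players with separate rewards. We have one agent and one reward function, so the conflict of interest must be produced by the backup itself.

We reduce from Pure-Circuit (Deligkas et al. 2022), which has also given tight bounds for graphical games (Deligkas et al. 2023). The last step of Theorem 2 uses their standard method of simulating gates by comparisons with constants, as do Hansen and Nie. A comparison with a constant cannot give a gap above $\frac12$ in both directions, so Theorem 3 needs a different construction.

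## 3 Preliminaries

An MDP is finite and is given explicitly by rational rewards and transition probabilities. Action sets may depend on the state. Rewards lie in $[0,1-\gamma]$, so discounted returns lie in $[0,1]$. We write $G_{0:j}=\sum_{k<j}\gamma^kr_k$, and $Q^*,V^*$ for the usual optimal values.

The horizon $n$, the rational discount $\gamma\in(0,1)$ and the rational level $\tau\in[\frac12,1)$ are constants. Only the MDP is part of the input. Set

$$
\beta=\gamma^n,\qquad \kappa=2\tau-1,\qquad \Gamma=\frac{\tau}{1-\tau},\qquad \kappa_\tau=\frac{2\tau-1}{2(1-\tau)},\qquad \Lambda=\frac{\kappa_\tau}{\sqrt{1-\beta}}.
$$

**Pure-Circuit.** An instance consists of nodes and gates. Every node is the output of exactly one gate, and cycles are allowed. A solution assigns a value in $\{0,1,\bot\}$ to each node, subject to the following constraints.

- **NOR**, with inputs $u,v$ and output $w$: if both inputs are $0$, then $w=1$; if some input is $1$, then $w=0$.
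- **PURIFY**, with input $u$ and outputs $v,w$: at least one output lies in $\{0,1\}$; if $u\in\{0,1\}$, then $v=w=u$.

Finding a solution is PPAD-complete (Deligkas et al. 2022, Theorem 2.1).

**Definition 1 (Expectile).** For a bounded random variable $X$, the expectile $e_\tau[X]$ is the unique $z$ satisfying $\tau\,\mathbb E(X-z)_+=(1-\tau)\,\mathbb E(z-X)_+$.

**Lemma 1 (Expectile properties).**

(i) The map $e_\tau$ is monotone, and $e_\tau[cX+d]=c\,e_\tau[X]+d$ for $c\ge0$.

(ii) $\mathbb EX\le e_\tau[X]\le\mathbb EX+\kappa_\tau\sqrt{\operatorname{Var}X}$.

(iii) If $X=y_1$ with probability $p$ and $X=y_0$ otherwise, then $e_\tau[X]=\tilde p\,y_1+(1-\tilde p)\,y_0$, where

$$
\tilde p=p^+:=\frac{\Gamma p}{\Gamma p+1-p}\ \text{ if }y_1\ge y_0,\qquad
\tilde p=p^-:=\frac{p}{p+\Gamma(1-p)}\ \text{ if }y_1\le y_0 .
$$

Moreover, $p/\Gamma\le p^-\le p\le p^+\le\Gamma p$.

These facts are known; in particular, (ii) is the estimate behind Theorem 3(a) of Ghanem and Ghogho (2026). Appendix A recalls the arguments.

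## 4 Closed-Loop Expectile $n$-step Q-learning

**Critic.** For a stationary Markov behavior policy $\pi$, the ENQ operator is

$$
(\mathcal T^\pi Q)(s,a)=e_\tau\Big[G_{0:n}+\beta\max_{a'}Q(s_n,a')\Big],
$$

where $(s_0,a_0)=(s,a)$ and the actions $a_1,\dots,a_{n-1}$ follow $\pi$. It is monotone and is a $\beta$-contraction in the sup norm (Ghanem and Ghogho 2026, Theorem 1). Its fixed point, denoted $Q_\pi$, takes values in $[0,1]$.

**Definition 2 (Self-consistency).** A policy $\pi$ is *$(\epsilon,\xi)$-self-consistent* if, at every state $s$, it gives total probability at most $\xi$ to the actions $a$ with

$$
Q_\pi(s,a)<\max_{a'}Q_\pi(s,a')-\epsilon .
$$

We call $\epsilon$ the *accuracy*. The parameter $\xi$ leaves room for exploration. Every policy is $(1,0)$-self-consistent.

**Relation to training.** Suppose a learner returns a table $Q$ and a policy $\pi$ that is greedy for $Q$ with probability at least $1-\xi$ at each state. If

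$$
\|Q-\mathcal T^\pi Q\|_\infty\le(1-\beta)\epsilon/2,
$$

then $\|Q-Q_\pi\|_\infty\le\epsilon/2$, so $\pi$ is $(\epsilon,\xi)$-self-consistent. Our lower bounds thus apply to any procedure that reaches such a pair, even one that knows the model.

## 5 Theoretical Analysis

We begin with what can be achieved efficiently.

**Theorem 1 (Attainable accuracy).** *Let $n\ge1$ and $\tau\in[\frac12,1)$. Every deterministic policy $\pi$ that is greedy for $Q^*$ satisfies $Q^*\le Q_\pi\le Q^*+\Lambda$. Hence a $(\min\{1,\Lambda\},0)$-self-consistent policy can be computed in polynomial time.*

This policy ignores the expectile altogether. Unless PPAD problems can be solved in polynomial time, it is optimal up to an absolute constant in the following range.

**Theorem 2 (Matching lower bound).** *Let $n\ge2$, $\tau\in(\frac12,1)$ and $\gamma^n\ge\frac12$. For all rational*

$$
0<\epsilon\le10^{-8}\min\{1,\Lambda\},\qquad 0<\xi\le(1-\tau)/20,
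$$

*finding an $(\epsilon,\xi)$-self-consistent policy is PPAD-complete, even with at most two actions per state.*

We have not optimized the constant. For $n\ge3$ and large $\Lambda$, it can be raised arbitrarily close to the best possible value.

**Theorem 3 (Hardness over the full value range).** *For every $\eta\in(0,1)$ and $\bar\tau\in(\frac12,1)$ there are $\Lambda_0<\infty$ and $\xi>0$ with the following property. If $n\ge3$, $\tau\in(\frac12,\bar\tau]$ and $\Lambda\ge\Lambda_0$, then finding a $(1-\eta,\xi)$-self-consistent policy is PPAD-complete, even with at most two actions per state.*

For $n\ge3$ and $\tau\le\bar\tau$, Theorems 1 and 3 locate a transition at $2\tau-1\asymp\sqrt{1-\gamma^n}$. Far below this scale, the efficiently attainable error tends to $0$. Far above it, no fixed improvement on the trivial error $1$ is efficiently attainable, under the same complexity assumption.

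The construction also gives an example that needs no complexity assumption.

**Proposition 1 (Full-range oscillation).** *Under the hypotheses of Theorem 3, there is an MDP with one two-action state $u$, and one action at every other state, such that the policy $\pi$ playing $a\in\{0,1\}$ at $u$ satisfies*

$$
Q_\pi(u,a)\le\eta,\qquad Q_\pi(u,1-a)\ge1-\eta .
$$

Alternating exact ENQ evaluation with greedy improvement therefore switches actions forever in this MDP.

The lower bounds use a variable that the critic does not record: the number of steps before the next bootstrap. Fix $\pi$, let $V=\max_aQ_\pi(\cdot,a)$, and define

$$
U_j(s)=e_\tau\big[G_{0:j}+\gamma^jV(s_j)\big],\qquad 0\le j\le n,
$$

where $s_0=s$ and all actions follow $\pi$. Thus $U_0=V$, and $U_n(s)=U_0(s)$ when $s$ has one action. For $j\in\{0,\dots,n-1\}$, we call $U_j(s)$ the value of $s$ in *phase* $j$. Write

$$
T_{m,k}(q)=\mathbb P\big(\mathrm{Bin}(m,q)\ge k\big),\qquad
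q_0=\frac{1-\tau}{3-2\tau}=\frac14-\frac{\kappa}{4(3-2\tau)}\le\frac14-\frac\kappa8 .
$$

**Lemma 2 (Phase filter).** *Let $n\ge2$. Fix a phase $j$, integers $1\le k\le m$, and two states $A,B$. One can add $O(nm^2)$ single-action, zero-reward states, with entry state $F$, such that for every policy and every phase $i$,*

$$
U_i(F)=\beta^{2m}\Big[T_{m,k}(q)\,U_i(A)+\big(1-T_{m,k}(q)\big)\,U_i(B)\Big].
$$

*If $U_i(A)\ge U_i(B)$, then $q=\frac14$ for $i=j$ and $q=q_0$ for $i\ne j$. If $U_i(A)<U_i(B)$, the identity holds with some $q\le q_0$.*

The filter tosses $m$ pairs of coins and counts the double heads. In phase $j$, a bootstrap falls between the two coins of each pair, so the expectile acts twice. In every other phase it acts once. The resulting difference has order $\kappa$ per pair. Discounting allows about $1/(1-\beta)$ pairs, over which the difference grows to order $\min\{1,\kappa/\sqrt{1-\beta}\}$.

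Theorem 2 uses this difference as a payoff on which two decision states disagree. Theorem 3 uses nearly perfect filters to send different phases to different parts of the MDP.

**Remark 1 (Each ingredient is needed).** At $\tau=\frac12$ we have $\Lambda=0$, and Theorem 1 gives an exact solution. At $n=1$ the operator is independent of $\pi$, so value iteration attains any fixed $\epsilon>0$. Under deterministic dynamics, a deterministic optimal policy has nonrandom targets. It then satisfies $Q_\pi=Q^*$ and is again an exact solution.

## 6 Conclusion

The contraction property of ENQ does not extend to an efficient closed-loop guarantee, unless PPAD is tractable. For $n\ge2$ and $\gamma^n\ge\frac12$, the best worst-case accuracy attainable in polynomial time with small exploration has order $\min\{1,\Lambda\}$. For fixed $n\ge3$ and $\tau\in(\frac12,1)$, it approaches the entire value range as $\gamma\to1$.

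We do not determine the limiting constant for $n=2$. Our full-range construction uses one phase to set a state's incentives and two more to read its action, so it needs $n\ge3$.

# Technical Appendix

## A Expectile properties (Lemma 1)

The function $\tau\mathbb E(X-z)_+-(1-\tau)\mathbb E(z-X)_+$ is nondecreasing in $X$ and decreases in $z$ at rate at least $1-\tau$. It is positively homogeneous in $(X,z)$ and invariant under a common shift. This gives (i).

At its root, $z=\mathbb EX+2\kappa_\tau\mathbb E(X-z)_+$, so $z\ge\mathbb EX$. It follows that

$$
\mathbb E(X-z)_+\le\mathbb E(X-\mathbb EX)_+\le\tfrac12\sqrt{\operatorname{Var}X},
$$

which gives (ii). For (iii), the defining equation is linear in $z$ between $y_0$ and $y_1$, and solving it gives the stated weights. $\square$

## B Proof of Theorem 1

The argument is a potential-function form of the total-variance method of Azar et al. (2013).

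Fix $(s,a)$ and let $Z=G_{0:n}+\beta V^*(s_n)\in[0,1]$. Since $\pi$ is optimal, $\mathbb EZ=Q^*(s,a)$. Lemma 1(ii) gives $\mathcal T^\pi Q^*\ge Q^*$, and iterating gives $Q_\pi\ge Q^*$. Equality holds if $\Lambda=0$, and the upper bound is trivial if $\Lambda\ge1$.

Suppose $0<\Lambda<1$. The function $f(z)=z-\frac\Lambda2z^2$ is increasing and $1$-Lipschitz on $[0,1]$. Put $\bar Q=f(Q^*)+\Lambda$. Since $G_{0:n}\in[0,1-\beta]$, convexity gives $Z^2\le1-\beta+\beta V^*(s_n)^2$. Therefore

$$
G_{0:n}+\beta\max_{a'}\bar Q(s_n,a')=Z-\tfrac\Lambda2\beta V^*(s_n)^2+\beta\Lambda\le f(Z)+\tfrac\Lambda2(1-\beta)+\beta\Lambda .
$$

With $\sigma^2=\operatorname{Var}Z$, we have $\operatorname{Var}f(Z)\le\sigma^2$. Lemma 1(ii) then yields

$$
e_\tau[f(Z)]-f(Q^*(s,a))\le-\tfrac\Lambda2\sigma^2+\kappa_\tau\sigma\le\frac{\kappa_\tau^2}{2\Lambda}=\tfrac\Lambda2(1-\beta).
$$

The two displays give $\mathcal T^\pi\bar Q\le\bar Q$, so $Q_\pi\le\bar Q\le Q^*+\Lambda$. Finally, for every action $a$,

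$$
Q_\pi(s,a)\le V^*(s)+\Lambda\le Q_\pi(s,\pi(s))+\Lambda .
$$

The policy $\pi$ can be computed by linear programming. $\square$

## C The phase filter (Lemma 2)

**Building blocks.** A *sink* $S_z$ is an absorbing state with reward $(1-\gamma)z$. Its value is $z$ in every phase. All other states below have zero reward unless stated otherwise.

A *corridor* is a deterministic path of single-action states. If a corridor of length $\ell$ leads from $s$ to $s'$, then

$$
U_i(s)=\gamma^\ell\,U_{(i-\ell)\bmod n}(s'). \tag{1}
$$

For $\ell=1$ this follows from Lemma 1(i), using $U_0(s)=U_n(s)$ when $i=0$. Induction gives the general case.

If every successor of $s$ begins a corridor of length at least $n-1$, then

$$
U_i(s)=\gamma\,e_\tau[U_{i-1}(s_1)],\qquad 1\le i\le n, \tag{2}
$$

because the remaining $i-1$ steps are determined by $s_1$.

A *toss* is a single-action state with two possible successors, each beginning a corridor of length $n-1$ to an exit state. By (1) and (2), its value in phase $i$ is $\beta\,e_\tau[U_i(\text{exit})]$.

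A *cell* is a state $u$ with actions $0$ and $1$, where action $a$ moves deterministically to a corridor of length $n-1$ ending at a state $E_a$. In the same way,

$$
Q_\pi(u,a)=\beta\,U_0(E_a),\qquad U_i(u)=\beta\,e_\tau[U_i(E_a)]\quad(1\le i\le n-1), \tag{3}
$$

where the expectile is over $a\sim\pi(\cdot\mid u)$.

**Construction.** Choose $d\in\{0,\dots,n-1\}$ with $d\equiv j-1\pmod n$. The filter has $m$ rounds, each consisting of:

1. a corridor of length $d$;
2. two consecutive steps, each flipping an independent coin with heads probability $\theta=1-\tau$;
3. a corridor of length $2n-2-d\ge n-1$.

A round succeeds if both coins show heads. The state records the round, the position within it, the coins flipped in it and the number of earlier successes. The last corridor ends at $A$ if at least $k$ rounds succeeded, and at $B$ otherwise. Each round takes $2n$ steps, so it preserves the phase.

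**One round.** Consider a round entered in phase $i$. Let $y_1$ and $y_0$ be the phase-$i$ values after success and failure, and let $b_1,b_2\in\{0,1\}$ be the coins.

If $i=j$, the first coin is flipped in phase $1$ and the second in phase $0$. By the definition of $U_1$, together with (1) and (2), the entry value is

$$
\beta^2\,e_\tau\big[\,e_\tau[\,y_{b_1b_2}\mid b_1\,]\,\big].
$$

If $i\ne j$, then between $2$ and $n$ steps remain at the first coin, reading phase $0$ as $n$. Both coins precede the next bootstrap, and the other steps before that bootstrap are deterministic. The entry value is then $\beta^2e_\tau[y_{b_1b_2}]$.

By Lemma 1(iii), both expressions have the form

$$
\beta^2\big(qy_1+(1-q)y_0\big). \tag{4}
$$

If $y_1\ge y_0$, then $q=(\theta^+)^2=\frac14$ for $i=j$, and $q=(\theta^2)^+=\theta/(1+2\theta)=q_0$ for $i\ne j$. If $y_1\le y_0$, the corresponding weights are $(\theta^-)^2$ and $(\theta^2)^-$. Both are at most $\theta^2\le q_0$.

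**All rounds.** If $U_i(A)\ge U_i(B)$, the exit value is nondecreasing in the success count. Recursion (4) preserves this property backwards through the rounds, so the same $q$ applies in every round and at every count. If $U_i(A)<U_i(B)$, the same holds with "nonincreasing". Unrolling (4) gives the binomial formula. $\square$

The proof uses only identities satisfied by the fixed point. It therefore remains valid when $A$ or $B$ leads back to the filter.

## D Proof of Theorem 2

Membership in PPAD is proved in Appendix F. We prove hardness here.

**A phase-dependent payoff.** Let $m=\lfloor1/(1-\beta)\rfloor$ and $\Delta=\frac18\min\{\kappa,m^{-1/2}\}$. For $1\le k\le m$,

$$
T_{m,k}'(q)=m\,\mathbb P\big(\mathrm{Bin}(m-1,q)=k-1\big).
$$

For $q\in[\frac14-\Delta,\frac14]$, this binomial variable has variance at most $m/4$ and mean within $\sqrt m/8$ of $(m-1)/4$. By Chebyshev's inequality, it lies within $9\sqrt m/8$ of $(m-1)/4$ with probability at least $\frac34$. That window contains at most $4\sqrt m$ integers.

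Sum the derivatives over the window, integrate in $q$, and use $q_0\le\frac14-\Delta$. Some $k$ then satisfies

$$
T_{m,k}(\tfrac14)-T_{m,k}(q_0)\ge\tfrac3{16}\sqrt m\,\Delta\ge\tfrac1{50}\min\{1,\kappa\sqrt m\}.
$$

Let $D$ be the entry of the filter for phase $1$ with these $m,k$, whose exits $A,B$ are private sinks of values $1,0$. By Lemma 2, its value is $h+\lambda$ in phase $1$ and $h$ in every other phase, where

$$
h=\beta^{2m}T_{m,k}(q_0),\qquad h+\lambda=\beta^{2m}T_{m,k}(\tfrac14)\le1 .
$$

Since $\beta\ge\frac12$, we have $\beta^{2m}\ge\frac1{16}$ and $m\ge\frac1{2(1-\beta)}$. If $\kappa\le\frac12$, then $\kappa\ge\kappa_\tau/2$, so $\kappa\sqrt m\ge\Lambda/3$. Otherwise $\kappa\sqrt m\ge\frac12$. In both cases,

$$
\lambda\ge\min\{1,\Lambda\}/2400. \tag{5}
$$

Subtract $(1-\gamma)h$ from every reward in this filter and its private sinks. Now $U_1(D)=\lambda$, and $U_i(D)=0$ for $i\ne1$. We build the rest of the MDP from zero-reward states and new sinks $S_0,S_\lambda$. At the end we add $(1-\gamma)h$ to every reward. This puts all rewards in $[0,1-\gamma]$ and changes no action gap.

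**Threshold cells.** Put $\rho=\beta^3\gamma^{n-1}/20$. A threshold cell $v$ has two input cells $u,u'$, possibly equal, and a threshold $t\in\{\frac14,\frac12,\frac34\}$. It is wired as follows.

- $E_1$ is a toss between $S_\lambda$ and $D$. The probability $p$ of $S_\lambda$ satisfies $p^+=\rho t$.
- $E_0$ is a toss between a state $M$ and $S_0$. The probability $p$ of $M$ satisfies $p^+=\frac1{20}$.
- $M$ is a fair toss whose exits begin further corridors, of length $n-1$, to $u$ and $u'$.

All these probabilities are rational.

Every phase value outside the filter and its private sinks lies in $[0,\lambda]$. Indeed, at each non-sink state there, a phase value is $\gamma$ times an expectile or a maximum of phase values of successors. The largest of these values, $L$, therefore satisfies $L\le\gamma\max\{L,\lambda\}$, which gives $L\le\lambda$. The lower bound is symmetric.

Write $x_v=\pi(1\mid v)$ and $y_v=U_1(v)/(\beta^2\lambda)$. We have $U_1(E_1)=\beta\lambda$ and $0\le U_1(E_0)\le\beta\lambda/20$. By (3), $x_v^+\le y_v\le x_v^++\frac1{20}$. Since $\Gamma\xi\le\frac1{20}$,

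$$
x_v\le\xi\ \Rightarrow\ y_v\le\tfrac1{10},\qquad x_v\ge1-\xi\ \Rightarrow\ y_v\ge\tfrac9{10}. \tag{6}
$$

Let $\bar y$ be the expectile of a fair choice between $y_u$ and $y_{u'}$. It lies between their mean and their maximum. A corridor of length $n-1$ takes phase $0$ to phase $1$, so $U_0(M)=\beta^3\gamma^{n-1}\lambda\bar y$. Hence $U_0(E_0)=\beta\lambda\rho\bar y$, while $U_0(E_1)=\beta\lambda\rho t$. This gives

$$
Q_\pi(v,1)-Q_\pi(v,0)=\beta^2\lambda\rho\,(t-\bar y).
$$

By (5) and $\beta^2\rho\ge1/1280$, we have $\frac3{20}\beta^2\lambda\rho>\epsilon$. Every $(\epsilon,\xi)$-self-consistent policy therefore satisfies

$$
\bar y\le t-\tfrac3{20}\ \Rightarrow\ x_v\ge1-\xi,\qquad
\bar y\ge t+\tfrac3{20}\ \Rightarrow\ x_v\le\xi. \tag{7}
$$

**Reduction.** Create a threshold cell for each node of a Pure-Circuit instance. Decode a cell as $0$ if $x_v\le\xi$, as $1$ if $x_v\ge1-\xi$, and as $\bot$ otherwise.

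For a NOR gate, give the output cell the gate's two inputs and threshold $\frac14$. By (6), two zero inputs give $\bar y\le\frac1{10}$, while an input equal to $1$ gives $\bar y\ge\frac9{20}$. By (7), the gate is satisfied.

For a PURIFY gate with input $u$ and outputs $v,w$, add cells $g,g'$ with sole input $u$ and thresholds $\frac14,\frac34$. Give $v$ sole input $g$, give $w$ sole input $g'$, and use threshold $\frac12$ for both. Equations (6) and (7) give the following decoded values.

| Condition | Auxiliary cell | Output |
|---|---|---|
| $y_u\le\frac1{10}$ | $g=1$ | $v=0$ |
| $y_u\ge\frac12$ | $g=0$ | $v=1$ |
| $y_u\le\frac12$ | $g'=1$ | $w=0$ |
| $y_u\ge\frac9{10}$ | $g'=0$ | $w=1$ |

One of the two middle rows always applies, and a Boolean input is copied to both outputs. The decoded assignment thus solves the circuit. The number of states is linear in the size of the circuit. $\square$

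## E Proof of Theorem 3 and Proposition 1

**Constants.** Choose an integer $K\ge\bar\tau/(1-\bar\tau)$ and a rational $\delta\in(0,\eta/10]$. Set

$$
\alpha=\frac{\delta}{2K^2},\qquad \xi=\frac{\alpha\delta}{K^2},\qquad \zeta=\frac{\alpha\delta}{8K},\qquad \Lambda_0=K\sqrt{\frac{258\ln(1/\zeta)}{\zeta}} .
$$

All filters in this section use

$$
m=\lceil128\kappa^{-2}\ln(1/\zeta)\rceil,\qquad k=\lceil(\tfrac14-\tfrac\kappa{16})m\rceil .
$$

We have $\Gamma\le K$ and $\kappa_\tau\le K\kappa$. Since $1-\beta=\kappa_\tau^2/\Lambda^2$ and $\Lambda\ge\Lambda_0$,

$$
1-\beta^2\le1-\beta^{2m}\le2m(1-\beta)\le\zeta .
$$

Hoeffding's inequality gives $T_{m,k}(\frac14)\ge1-\zeta$, and $T_{m,k}(q)\le\zeta$ for $q\le q_0$. By Lemma 2, a filter for phase $j$ therefore satisfies

$$
\big|U_j(F)-\max\{U_j(A),U_j(B)\}\big|\le2\zeta,\qquad
\big|U_i(F)-U_i(B)\big|\le2\zeta\quad(i\ne j). \tag{8}
$$

A *port* is a pair $P=(s,i)$ consisting of a state and a phase. Its value is $U(P)=U_i(s)$. By (1), a corridor of suitable length between $1$ and $n$ connects any given phase to any port, and multiplies the port's value by a factor in $[\beta,1]$. We identify a sink with its phase-$0$ port.

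**Lemma 3 (Routing).** *Given ports $P_{a,j}$ for $a\in\{0,1\}$ and $j\in\{0,1,2\}$, one can wire a cell $u$ so that every policy satisfies*

$$
\big|Q_\pi(u,a)-U(P_{a,0})\big|\le7\zeta,\qquad
\big|U_j(u)-e_\tau[U(P_{a,j})]\big|\le7\zeta\quad(j=1,2),
$$

*where the expectile is over $a\sim\pi(\cdot\mid u)$.*

*Proof.* The phases $0,1,2$ are distinct because $n\ge3$. For each action $a$, build three filters $F_0,F_1,F_2$, and set $E_a=F_0$ and $F_3=S_0$. The filter $F_j$ is for phase $j$. Its exit $A$ begins a corridor connecting phase $j$ to $P_{a,j}$, and its exit $B$ is $F_{j+1}$.

Apply (8) to all three filters in phase $j$. Values are nonnegative and the maximum is $1$-Lipschitz, so $U_j(E_a)$ is within $6\zeta$ of the phase-$j$ value of the corridor to $P_{a,j}$. That corridor and the factor $\beta$ in (3) add an error of at most $1-\beta^2\le\zeta$. Lemma 1(i) carries the bound through the expectile. $\square$

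The ports $P_{a,0}$ determine which action the cell prefers. The ports $(u,1)$ and $(u,2)$ let other parts of the MDP read the action it plays. The next lemma makes this reading reliable for mixed policies.

**Lemma 4 (Testing for an action).** *Fix $j\in\{1,2\}$, an action $b$, and ports $P_{\rm yes},P_{\rm no}$. One can choose $P_{0,j}$ and $P_{1,j}$ so that, for every policy and with $x=\pi(b\mid u)$:*

*(a) $U_j(u)$ is within $\delta$ of a convex combination of $U(P_{\rm yes})$ and $U(P_{\rm no})$;*

*(b) if $x\ge\frac12$, then $U_j(u)$ is within $2\delta$ of $U(P_{\rm yes})$;*

*(c) if $x\le\xi$, then $U_j(u)$ is within $2\delta$ of $U(P_{\rm no})$.*

*Proof.* Let $P_{b,j}=P_{\rm yes}$, and let $P_{1-b,j}$ be a new toss in phase $0$. With probability $\alpha$, the toss exits to a corridor connecting to $P_{\rm no}$. Otherwise it exits to a corridor connecting back to $(u,j)$. Discounting in the toss and these corridors causes an error of at most $1-\beta^2\le\zeta$.

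Put $X=U_j(u)$. By Lemmas 1(iii) and 3, there are probabilities $\tilde x\in[x/K,Kx]$ and $\tilde\alpha\in[\alpha/K,K\alpha]$ such that

$$
\Big|X-\tilde x\,U(P_{\rm yes})-(1-\tilde x)\big(\tilde\alpha\,U(P_{\rm no})+(1-\tilde\alpha)X\big)\Big|\le8\zeta .
$$

The coefficient of $X$ is $N=\tilde x+(1-\tilde x)\tilde\alpha\ge\max\{\tilde x,\tilde\alpha\}$. Dividing by it gives

$$
\Big|X-\frac{\tilde x}{N}U(P_{\rm yes})-\frac{(1-\tilde x)\tilde\alpha}{N}U(P_{\rm no})\Big|\le\frac{8K\zeta}{\alpha}=\delta,
$$

which proves (a). If $x\ge\frac12$, the second weight is at most $\tilde\alpha/\tilde x\le2K^2\alpha=\delta$. If $x\le\xi$, the first weight is at most $\tilde x/\tilde\alpha\le K^2\xi/\alpha=\delta$. These bounds prove (b) and (c). $\square$

**Searches.** A *search for action $b$ with payoff $z\in\{0,1\}$* uses one reading port on each of two cells, and tests both for $b$. Both "yes" exits are $S_z$. The first test's "no" exit is the second reading port, and the second test's "no" exit is $S_{1-z}$.

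Let $Y$ be the first reading port. Lemma 4 gives

$$
\begin{aligned}
\text{some cell plays }b\text{ with probability}\ge\tfrac12&\ \Rightarrow\ |U(Y)-z|\le4\delta,\\
\text{both cells play }b\text{ with probability}\le\xi&\ \Rightarrow\ |U(Y)-(1-z)|\le4\delta .
\end{aligned}\tag{9}
$$

For the first line, apply (b) to the cell in question. If that is the second cell, also apply (a) to the first. For the second line, apply (c) twice. We say that the search *succeeds* in the first case and *fails* in the second. It may do neither.

**Reduction.** Each node $v$ of a Pure-Circuit instance is represented by one or more cells, called its *copies*. Start with one copy of each node; the gates below add more. The gate with output $v$ supplies two searches, with first ports $Y_v^0$ and $Y_v^1$. Every copy of $v$ is wired with $P_{a,0}=Y_v^a$. Any $P_{a,j}$ left unspecified is $S_0$.

Let $\pi$ be $(1-\eta,\xi)$-self-consistent. Decode $v$ as $a\in\{0,1\}$ if every copy of $v$ plays $a$ with probability at least $1-\xi$, and as $\bot$ otherwise. Then

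$$
U(Y_v^a)\ge1-4\delta\ \text{ and }\ U(Y_v^{1-a})\le4\delta\quad\Longrightarrow\quad v=a. \tag{10}
$$

Indeed, by Lemma 3, every copy then prefers $a$ by at least $1-8\delta-14\zeta>1-\eta$.

*NOR with inputs $u,v$ and output $w$.* For each $a\in\{0,1\}$, create a fresh copy of $u$ and a fresh copy of $v$. Let $Y_w^a$ search their phase-$1$ ports for action $1$, with payoff $1-a$.

If some input is $1$, both searches succeed, and (9) and (10) give $w=0$. If both inputs are $0$, both searches fail, which gives $w=1$.

*PURIFY with input $u$ and outputs $v,w$.* Create four fresh copies $u_{ab}$ of $u$, arranged as a $2\times2$ array.

- $Y_v^a$ searches the phase-$1$ ports of row $a$ for action $1$, with payoff $a$.
- $Y_w^b$ searches the phase-$2$ ports of column $b$ for action $0$, with payoff $1-b$.

Each reading port belongs to exactly one search, so the wiring is well defined.

If $u=1$, both row searches succeed and both column searches fail, so $v=w=1$. If $u=0$, both row searches fail and both column searches succeed, so $v=w=0$.

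For arbitrary action probabilities at the four copies, there are two cases. If each row contains a copy that plays $1$ with probability at least $\frac12$, both row searches succeed and $v=1$. Otherwise, both copies in some row play $0$ with probability greater than $\frac12$. That row meets both columns, so both column searches succeed and $w=0$. At least one output is therefore Boolean.

The decoded assignment solves the circuit. For fixed parameters, each gate contributes a constant number of states with fixed rational data. Appendix F gives membership in PPAD. $\square$

**Proposition 1.** Use one cell $u$, wired as in Lemma 3 with $P_{a,0}=(u,1+a)$. For $b\in\{0,1\}$, let $P_{a,1+b}=S_0$ if $a=b$, and $P_{a,1+b}=S_1$ otherwise.

If $\pi$ plays $a$, then $U_{1+a}(u)\le7\zeta$ and $U_{2-a}(u)\ge1-7\zeta$. A second application of Lemma 3 gives $Q_\pi(u,a)\le14\zeta$ and $Q_\pi(u,1-a)\ge1-14\zeta$. Since $14\zeta\le\eta$, the claim follows. $\square$

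## F Membership in PPAD

We use the following result of Etessami and Yannakakis (2010). Consider a family of self-maps of explicitly given rational polytopes. Suppose the maps can be evaluated exactly in polynomial time at rational points and have Lipschitz constants of polynomial bit length. Then finding a point that is moved by at most a given rational $\nu>0$ in the sup norm is in PPAD.

Fix $\epsilon,\xi>0$. On pairs consisting of a $[0,1]$-valued table and a policy, consider the map

$$
(Q,\pi)\longmapsto(\mathcal T^\pi Q,\pi'),
$$

where $\pi'(\cdot\mid s)$ is the Euclidean projection of $\pi(\cdot\mid s)+Q(s,\cdot)$ onto the simplex.

For fixed $n$, each target has polynomially many outcomes. Its expectile is the root of a piecewise linear function with rational data, so the map is computable exactly in polynomial time.

The map is also Lipschitz. Changing $\pi$ by at most $t$ in $\ell_1$ at each state changes each segment law by at most $nt$ in $\ell_1$. By the slope bound in Appendix A, each expectile then changes by at most $nt/(1-\tau)$. The operator is nonexpansive in $Q$, and the projection is nonexpansive in the Euclidean norm.

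Suppose $(Q,\pi)$ is moved by at most $\nu$. Contraction gives $\|Q-Q_\pi\|_\infty\le\nu/(1-\beta)$. At each state, the optimality condition for the projection gives, for every action $a$ with unit vector $\mathbf 1_a$,

$$
Q(s,a)-\langle\pi',Q(s,\cdot)\rangle\le\langle\pi'-\pi,\mathbf 1_a-\pi'\rangle\le2\nu .
$$

If there are at most $A_{\max}$ actions per state, it follows that

$$
\max_aQ_\pi(s,a)-\langle\pi,Q_\pi(s,\cdot)\rangle\le\Big(2+A_{\max}+\frac2{1-\beta}\Big)\nu .
$$

Choose $\nu$ so that the right side is at most $\epsilon\xi$. By Markov's inequality, $\pi$ is $(\epsilon,\xi)$-self-consistent. $\square$

## G Scope of the analysis

*(i) Model.* We study the population operator of Ghanem and Ghogho (2026), with a stationary Markov behavior policy, and require self-consistency at every state. Buffers that permanently retain a fraction of offline data, and history-dependent behavior, define different problems.

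*(ii) Constants.* Theorem 2 covers $\tau=0.8$, $n=4$, $\gamma=0.99$, where $\Lambda\approx7.6$. Our $\Lambda_0$ is much larger than this, so Theorem 3 should be read as a long-horizon statement. Both theorems concern worst-case stochastic MDPs and make no prediction about particular benchmarks.

*(iii) Error measure.* The sharp limit $1$ refers to Definition 2. If error is measured by the expected action gap under $\pi$ at the worst state, Markov's inequality transfers our lower bounds at level $\epsilon\xi$. For $\tau$ bounded away from $1$, this preserves the order $\min\{1,\Lambda\}$ but not the sharp constant.
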